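# UNIVERSAL CONVERGENCE OF NOISY SEARCH ON COUNTABLE DOMAINS

Claude

*Autonomous unpublished manuscript*

## §1. The question of universality

A function can be minimized from noisy evaluations without any knowledge of its form. This observation goes back to Yakowitz and Fisher (1973), and Devroye and Krzyżak (2002) showed how far it reaches. If every evaluation is corrupted by an independent copy of the same random variable, then a tournament among random probe points converges, whatever the law of that variable.

Their paper closes with a question. Let $Q$ be a function on the positive integers that is bounded from below, and suppose that at each $x$ we can draw i.i.d. observations with mean $Q(x)$. Does some search algorithm converge in probability to $\inf Q$ for all such functions and all laws of the observations?

We show that none does, and we determine when universal convergence is possible. Except in §8, the domain is countable and repeated evaluations are i.i.d. There are three main results.

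(i) Let the evaluations be independent, and let the noise law at each point be an arbitrary member of a known family. If the members have densities, the smallest limiting error that an algorithm can guarantee equals the largest shift that the family can hide from all finite samples (Theorem 1). The lower bound needs no densities.

(ii) For zero-mean noise, one explicit algorithm has a limiting error no larger than the amount by which the upper tails fail to be uniformly integrable. No algorithm has a better guarantee in terms of that amount (Theorem 2).

(iii) Take any model for the noise, with any dependence between different points. Some algorithm converges in probability for all $Q$ and all noises in the model if and only if $Q-Q(1)$ has an estimate that is consistent at each point and uniformly consistent from one side. Minimizing that estimate then gives almost sure convergence. When densities exist, this is also equivalent to a condition on the model alone (Theorem 3).

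The third result extends to any objective that depends upon an unknown distribution, provided that the algorithm must cope with arbitrary additive penalties. In §7 we use this to obtain an explicit criterion for minimizing expected nonnegative losses. In §8 we show that smoothness of $Q$ on a cube does not restore universality.

## §2. Formulation of the problem

The search domain is $\mathbb N=\{1,2,\ldots\}$. A **problem** is a pair $\theta=(Q,P)$. Here $Q$ is a real function on $\mathbb N$ with $q=\inf Q>-\infty$, and $P$ is the law of a sequence $(Y(1),Y(2),\ldots)$ of real random variables. The observations form an array $Y(x,k)$ whose columns $Y(\cdot,k)$ are i.i.d. with law $P$. Row $x$ holds the repeated evaluations at $x$. Different rows may be dependent.

At step $n$, a **search algorithm** reads one entry $Y(X_n,K_n)$ and names a point $X_n^*$. Its choices are Borel functions of the entries already read and of independent randomization. It converges weakly if $Q(X_n^*)\to q$ in probability, and strongly if this holds almost surely. It is **universally convergent** on a class $\mathcal C$ of problems if it converges on each member. No uniformity over $\mathcal C$ is asked for.

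A **statistic** is the output of a procedure of the same kind that reads at most a fixed finite number of entries. We obtain independent copies of a statistic by running its procedure on disjoint infinite sets of columns. A **test** is a statistic with values in $[0,1]$.

The algorithms that we construct work in stages. Each stage computes finitely many statistics, and the last answer is repeated until the next stage is complete. We index these answers by the stage, which does not affect almost sure statements.

A nonempty set $\mathcal A$ of problems **imitates** $\theta$ if
$$\mathbb E_\theta\phi\le\sup_{\theta'\in\mathcal A}\mathbb E_{\theta'}\phi\quad\text{for every test }\phi .$$
The empty set imitates nothing. Likewise, a set $\mathcal A$ of laws on the line imitates a law $G$ if
$$\int\phi\,dG^n\le\sup_{H\in\mathcal A}\int\phi\,dH^n$$
for all $n$ and all Borel $\phi:\mathbb R^n\to[0,1]$. In other words, no finite sample from $G$ gives evidence against $\mathcal A$. This happens, for example, when $G$ is a limit in total variation of members of $\mathcal A$.

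We use Hoeffding's inequality (1963) throughout. It states that an average of $N$ independent variables with values in an interval of length $L$ differs from its mean by $u$ or more with probability at most $2\exp(-2Nu^2/L^2)$.

## §3. Universal methods: a brief survey

The known positive results restrict the observations. Bubeck, Munos and Stoltz (2011) treat bounded observations with continuous means on separable metric spaces. Blanchard, Hanneke and Jaillet (2023) obtain universal consistency with countably many actions when nonnegative integrable rewards are maximized. In our language their observations are bounded from above, a case in which the bound of Theorem 2 is zero. Hanneke and Wang (2024) characterize the function classes that can be optimized under bounded noise with a sample size fixed in advance. For rates of convergence under conditions on the noise, see Carpentier and Valko (2015) and Zhou and Spall (2026).

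On the negative side, Bahadur and Savage (1956) used rare large values to show that the mean has no nontrivial distribution-free confidence bounds. Glynn and Juneja (2018) drew the corresponding conclusion for selecting the best of finitely many populations with a prescribed confidence. These results leave convergence intact, since sample means find the best of finitely many populations in the limit. Tsir Cohen, Hanneke and Kontorovich (2026) show how rare large losses obstruct consistency in realizable prediction.

The closest relative of Theorem 3 is the key theorem of Vapnik and Chervonenkis (1991). It says that empirical risk minimization is consistent in their strict sense if and only if the empirical risks converge uniformly from one side. That theorem concerns one algorithm, and other algorithms can succeed where it fails (Shalev-Shwartz, Shamir, Srebro and Sridharan, 2010). Theorem 3 starts from an arbitrary algorithm and builds the estimate from it. Van Parys, Mohajerin Esfahani and Kuhn (2021) find the best decisions among those that are required to be pessimistic. Here pessimism is deduced from convergence.

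Several of our tools are borrowed. Imitation is the dual form of the convex hull criterion for testing due to Le Cam and Kraft (Kraft, 1955). The link between semicontinuity and one-sided confidence bounds is developed in Donoho (1988). Topological conditions for consistency, and the use of Baire category, are found in Le Cam and Schwartz (1960) and Dembo and Peres (1994). Lemma 1 is a form of the locking sequence lemma of Blum and Blum (1975). Truncated means are standard for heavy tails; see Bubeck, Cesa-Bianchi and Lugosi (2013).

## §4. Noise that varies from point to point

Let $\mathcal G$ be a nonempty family of laws on the line. The class $\mathcal C(\mathcal G)$ consists of all problems with independent entries
$$Y(x,k)=Q(x)+\eta(x,k),$$
where $Q$ is any function bounded from below and $\eta(x,k)$ has an arbitrary law $G_x\in\mathcal G$. Let $\mathcal G_s$ be the set of laws of $t+\eta$, where $t\ge s$ and the law of $\eta$ is in $\mathcal G$. Define
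$$\rho(\mathcal G)=\sup\{s\ge0:\ \mathcal G_s\text{ imitates some }G\in\mathcal G\},$$
$$\bar\rho(\mathcal G)=\sup\{s\ge0:\ \text{the weak closure of }\mathcal G_s\text{ meets }\mathcal G\}.$$

THEOREM 1.

A. *If $0\le r<\rho(\mathcal G)$, then for every algorithm there is a problem in $\mathcal C(\mathcal G)$ with*
$$\limsup_{n\to\infty}\mathbb P\{Q(X_n^*)>q+r\}>0 .$$

B. *If all members of $\mathcal G$ have densities, there is an algorithm such that, on every problem in $\mathcal C(\mathcal G)$,*
$$\limsup_{n\to\infty}Q(X_n^*)\le q+\rho(\mathcal G)\quad\text{almost surely.}$$
*For arbitrary $\mathcal G$, the same holds with $\bar\rho(\mathcal G)$ in place of $\rho(\mathcal G)$.*

In particular, $\rho\le\bar\rho$. A family of densities admits a universally convergent algorithm if and only if $\rho=0$.

EXAMPLES. (a) Let $\mathcal G$ consist of all laws with $\mathbb E\arctan\eta=0$. If $t_i+\eta_i\to\eta$ in law and $t_i\ge s>0$, then
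$$0>\mathbb E\arctan(\eta-s)=\lim_i\mathbb E\arctan(t_i-s+\eta_i)\ge0 ,$$
which is absurd. Thus $\bar\rho=0$. Every law has a translate in this family, so we recover universal convergence under a common additive noise of unknown law. The family also covers symmetric noise that changes arbitrarily from point to point, with no moments and no bound on the scale.

(b) For the laws with $\mathbb E\eta=0$ and $\mathbb E|\eta|\le2t$, we have $\rho=\bar\rho=t$. Indeed, let $\xi_m$ be Bernoulli with parameter $1/m$. The noises $t(m\xi_m-1)$ belong to the family, and their shifts $tm\xi_m$ tend to the zero noise in total variation. Hence $\rho\ge t$. Conversely, if $t_i+\eta_i\to\eta$ in law and $t_i\ge s$, then
$$s-t\le\limsup_i\mathbb E\min(t_i+\eta_i,s)\le\mathbb E\min(\eta,s)\le0 .$$

(c) For centered mixtures of at most two normal laws of variance one, $\rho=\infty$. This is because $(1-p)N(0,1)+pN(s/p,1)$ has mean $s$ and tends to $N(0,1)$ in total variation as $p\to0$.

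(d) Suppose that $Q(x)$ is the largest median of $Y(x)$. Then $H[s,\infty)\ge1/2>G[s,\infty)$ for $s>0$, $H\in\mathcal G_s$ and $G\in\mathcal G$, so $\bar\rho=0$. If $Q(x)$ is the smallest median, then $\rho=\infty$, because the uniform law on $\{0,s\}$ is a limit in total variation of laws whose only median is $s$. Thus the largest median can be minimized universally, and the smallest cannot. $\square$

We need two lemmas. The first says that pointwise convergence becomes uniform once a suitable initial segment of the problem is fixed. We call such a finite segment a word.

LEMMA 1. *Let $\Omega=A_1\times A_2\times\cdots$ be a product of nonempty discrete spaces. Let $p_n:\Omega\to[0,1]$ be lower semicontinuous, with $p_n\to0$ pointwise. For every $\alpha>0$ there are a word $w$ and an integer $N$ such that $p_n(\omega)\le\alpha$ whenever $n\ge N$ and $\omega$ begins with $w$.*

PROOF. Suppose not. Given a word $w_{j-1}$, there are $n_j\ge j$ and a sequence beginning with $w_{j-1}$ at which $p_{n_j}>\alpha$. By semicontinuity, this inequality holds for all sequences that begin with some longer word $w_j$. The sequence that begins with every $w_j$ contradicts $p_n\to0$. $\square$

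We apply this with $p_n$ equal to the probability that $X_n^*$ falls in a set of bad points. The first $\ell$ coordinates of $\omega$ will determine what the algorithm sees at the points $1,\ldots,\ell$, in law, and which of these points are bad. Now $p_n$ is the increasing limit, as $\ell\to\infty$, of
$$\mathbb P\{X_n^*\text{ is bad and }\max(X_1,\ldots,X_n,X_n^*)\le\ell\}.$$
This term depends upon $\ell$ coordinates only, so $p_n$ is lower semicontinuous.

For the second lemma, fix a class $\mathcal C$. A subset of $\mathcal C$ is **verifiable** if it is a countable union of finite intersections of sets $\{\theta:\mathbb E_\theta\phi>a\}$, where $\phi$ is a test and $a$ is real. Countable unions and finite intersections of verifiable sets are verifiable. A function $U:\mathcal C\to[-\infty,\infty)$ is **certifiable** if $\{U<t\}$ is verifiable for every rational $t$. The maximum of finitely many certifiable functions is certifiable. We suppress the argument $\theta$ in what follows.

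LEMMA 2. *Let $U(1),U(2),\ldots$ be certifiable. There are statistics $U_n(x)\in(-\infty,\infty]$ with the following properties, almost surely, on every problem in $\mathcal C$. For each $x$, $U_n(x)\to U(x)$. For all large $n$, $U_n(x)\ge U(x)$ simultaneously for all $x$.*

PROOF. List the countably many inequalities $\mathbb E_\theta\phi_i>a_i$ that are used to describe the sets $\{U(x)<t\}$. At stage $n$, average $n^3$ independent copies of $\phi_i$ for each $i\le n$. Call the $i$-th inequality confirmed if this average exceeds $a_i+1/n$.

The probability that one of the averages errs by $1/n$ or more is at most $2ne^{-2n}$. By the Borel-Cantelli lemma, almost surely, only true inequalities are confirmed from some stage on, and each true inequality is confirmed at all sufficiently late stages.

Enumerate the rationals. Let $U_n(x)$ be the smallest $t$ among the first $n$ rationals such that one of the finite intersections making up $\{U(x)<t\}$ has all its inequalities confirmed. Put $U_n(x)=\infty$ if there is no such $t$. When only true inequalities are confirmed, $U_n(x)\ge U(x)$ for all $x$. For each rational $t>U(x)$, we have $U_n(x)\le t$ eventually. $\square$

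PROOF OF THEOREM 1. For part A, suppose that some algorithm has $\mathbb P\{Q(X_n^*)>q+r\}\to0$ on every problem in $\mathcal C(\mathcal G)$. We construct a descending ladder of values such that the algorithm must choose one of its rungs, but cannot afford to choose any particular one.

Describe a row by its value $Q(x)$ and its noise law $G_x$, so that a problem is a sequence of such pairs. Since $r<\rho$, there are $s>r$, $G\in\mathcal G$, and a set $\mathcal H$ of rows with values at least $s$ whose observation laws imitate $G$. Choose $m$ so large that
$$\delta=s/m<s-r .$$
Let $L_j$ be the row $(-j\delta,G)$, and obtain $\mathcal H_j$ from $\mathcal H$ by lowering all values by $j\delta$. The observation laws of $\mathcal H_j$ imitate that of $L_j$. Call the members of $\mathcal H_1\cup\cdots\cup\mathcal H_m$ *decoys*. All decoys have nonnegative values.

We define words $w_0,\ldots,w_m$, starting from $w_0=(L_0)$. Suppose that $w_{j-1}$ consists of $L_0,\ldots,L_{j-1}$ and decoys. Every problem that begins with $w_{j-1}$ and continues with decoys has $q=-(j-1)\delta$. By Lemma 1, there are an extension $v_j$ of $w_{j-1}$ by decoys and an integer $N_j$ such that
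$$\mathbb P\{Q(X_n^*)>r-(j-1)\delta\}\le\frac1{2m},\qquad n\ge N_j,\tag{1}$$
for every problem that begins with $v_j$ and continues with decoys. Append $L_j$ to $v_j$ to obtain $w_j$, and let $x_j$ be the position of $L_j$.

Let $\theta$ consist of $w_m$ followed by decoys. For this problem $q=-s$, and only $x_1,\ldots,x_m$ have negative values. As $q+r<0$,
$$\sum_{j=1}^m\mathbb P_\theta\{X_n^*=x_j\}\to1 .\tag{2}$$

Fix $j$ and $n\ge N_j$. Consider $\mathbb P\{X_n^*=x_j\}$ as a function of the observation law $H$ of one row, with the other rows held fixed. It has the form $\int\phi\,dH^n$, because we may supply $n$ independent draws from $H$ in the order in which the algorithm asks for new entries of that row. By imitation, we can therefore replace $L_j,\ldots,L_m$, one at a time, by members of $\mathcal H_j,\ldots,\mathcal H_m$, while lowering this probability by an arbitrarily small amount.

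The resulting problem begins with $v_j$ and continues with decoys. It has
$$Q(x_j)\ge s-j\delta>r-(j-1)\delta .$$
Hence (1) gives $\mathbb P_\theta\{X_n^*=x_j\}\le1/(2m)$. This contradicts (2).

We turn to part B. Let $\mathcal P$ be the set of all translates of members of $\mathcal G$. Suppose first that they have densities and that $\rho<\infty$. For rational $t$, let $W_t$ be the set of $H\in\mathcal P$ that are not imitated by $\mathcal G_t$. It is the union over $n$ and $\phi$ of the sets
$$\Big\{H\in\mathcal P:\int\phi\,dH^n>\sup_{H'\in\mathcal G_t}\int\phi\,d(H')^n\Big\}.$$
These sets are open in $\mathcal P$, regarded as a subspace of the separable metric space $L^1(\mathbb R)$. So countably many of them have the same union.

Let $U(x)$ be the infimum of the rationals $t$ for which the law of $Y(x)$ belongs to $W_t$. If $t\le Q(x)$, that law is in $\mathcal G_t$, and so is not in $W_t$. If $t>Q(x)+\rho$, it is in $W_t$, by translation invariance. Thus $U(x)$ is certifiable and
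$$Q(x)\le U(x)\le Q(x)+\rho .$$
Take $U_n$ from Lemma 2, and let $X_n^*$ minimize $U_n(x)$ over $x\le n$. For each fixed $x$ and all large $n$,
$$Q(X_n^*)\le U_n(X_n^*)\le U_n(x)\longrightarrow U(x)\le Q(x)+\rho .$$
Now take the infimum over $x$.

For arbitrary $\mathcal G$ with $\bar\rho<\infty$, let $W_t$ be the complement in $\mathcal P$ of the weak closure of $\mathcal G_t$. The weak topology is second countable. It is generated by the sets $\{H:\int\phi\,dH>a\}$ with $\phi:\mathbb R\to[0,1]$ continuous. So $U(x)$ is again certifiable, and the argument applies with $\bar\rho$. $\square$

## §5. Zero-mean noise

We now take up the question of Devroye and Krzyżak. Let $Q(x)=\mathbb EY(x)$ and $\eta(x)=Y(x)-Q(x)$. Put
$$\tau=\lim_{M\to\infty}\ \sup_x\ \mathbb E(\eta(x)-M)_+\ \in[0,\infty].$$
Thus $\tau=0$ exactly when the positive parts of the noises are uniformly integrable.

THEOREM 2.

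A. *There is one algorithm such that $\limsup_nQ(X_n^*)\le q+\tau$ almost surely, on every problem with zero-mean noise.*

B. *For every algorithm and all $0\le r<t<\infty$, there is a problem with independent zero-mean noise and $\tau\le t$ such that*
$$\limsup_{n\to\infty}\mathbb P\{Q(X_n^*)>q+r\}>0 .$$
*In this problem $Q$ takes finitely many values, each $\eta(x)$ takes at most two values, $\eta(x)\ge-t$, and $\mathbb E|\eta(x)|\le2t$.*

Part B answers the question in the negative. It also shows that no tail condition imposed on each point separately can help, not even boundedness.

PROOF. At stage $n$, take $n^5$ observations at each $x\le n$, clip them to $[-n,n]$, and let $T_n(x)$ be their average. Let $X_n^*$ minimize $T_n$. By Hoeffding's inequality,
$$\mathbb P\Big\{\max_{x\le n}|T_n(x)-\mathbb ET_n(x)|\ge1/n\Big\}\le2ne^{-n/2},$$
which is summable. By dominated convergence, it follows that $T_n(x)\to Q(x)$ almost surely for each $x$.

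For any constant $K$, clipping at $-n$ and lowering $Q(x)$ to $\min(Q(x),K)$ show that
$$\mathbb ET_n(x)\ge\mathbb E\min\big(\min(Q(x),K)+\eta(x),\,n\big)\ge\min(Q(x),K)-\mathbb E(\eta(x)-n+K)_+ .$$
Assume that $\tau<\infty$. For each fixed $x$, almost surely,
$$\min(Q(X_n^*),K)\le T_n(X_n^*)+\tau+o(1)\le Q(x)+\tau+o(1).$$
Taking $K>q+\tau$ and the infimum over $x$ proves A.

For B, let $\mathcal G$ consist of the laws of $t(i\xi_i-1)$, $i\ge1$, where $\xi_i$ is Bernoulli with parameter $1/i$. These noises have all the stated properties, and $\mathbb E\eta_+\le t$. In the proof of Theorem 1A, take $s=t$, let $G$ be the zero noise, and let $\mathcal H$ consist of all rows with value exactly $t$. Every problem used in that proof then has its values among the multiples of $\delta$ in $[-t,t]$. The algorithm must fail on one of them. $\square$

The same obstruction applies to bandit problems. If $n^{-1}\sum_{i\le n}Q(X_i)\to q$ in probability, then naming one of $X_1,\ldots,X_n$ uniformly at random gives a weakly convergent algorithm. So no allocation rule has this property for all problems with zero-mean noise.

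## §6. General noise and one-sided estimation

Many natural classes are not of the form $\mathcal C(\mathcal G)$. The variances may share an unknown bound, the tails may grow with $x$, or the rows may be dependent. We now let $\mathcal C$ be any class of problems.

Write $\Delta(x)=Q(x)-Q(1)$. Statistics $\widehat\Delta_n(x)\in(-\infty,\infty]$ form a **safe estimate** on $\mathcal C$ if, on every problem in $\mathcal C$, almost surely,
$$\widehat\Delta_n(x)\to\Delta(x)\ \text{ for each }x,\qquad\limsup_{n\to\infty}\ \max_{x\le n}\big(\Delta(x)-\widehat\Delta_n(x)\big)\le0 .$$

A **penalty** is a function $c:\mathbb N\to\mathbb R$. In penalized search, the algorithm is also told $c(X_n)$ at step $n$. It **converges under all penalties** on $\mathcal C$ if
$$(Q+c)(X_n^*)\to\inf(Q+c)$$
for every problem in $\mathcal C$ and every $c$ for which this infimum is finite.

THEOREM 3. *For every class $\mathcal C$ of problems, the following are equivalent.*

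A. *Some algorithm converges weakly under all penalties on $\mathcal C$.*

B. *Some algorithm converges strongly under all penalties on $\mathcal C$.*

C. *There is a safe estimate on $\mathcal C$.*

*These statements imply the next one. They are equivalent to it if $(Y(1),\ldots,Y(\ell))$ has a density for every $\ell$ and every problem in $\mathcal C$.*

D. *For each $\epsilon>0$ and each point $y$, the class $\mathcal C$ is the union of subclasses $\mathcal C_1\subseteq\mathcal C_2\subseteq\cdots$ such that, for all $m$ and $x$, no problem $(Q,P)\in\mathcal C$ is imitated by*
$$\{(Q',P')\in\mathcal C_m:\ Q'(x)-Q'(y)\ge Q(x)-Q(y)+\epsilon\}.$$

When nothing is assumed about $Q$, the penalties disappear from the statement. A **noise model** is any set of laws for the sequence $(\eta(1),\eta(2),\ldots)$. Its class consists of all problems with $Y=Q+\eta$, where $Q$ is bounded from below and the law of $\eta$ is in the model.

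COROLLARY. *For any noise model, a weakly universally convergent algorithm exists if and only if a strongly universally convergent one exists, and if and only if there is a safe estimate. When the finite-dimensional noise laws have densities, these are all equivalent to D.*

PROOF. An ordinary universally convergent algorithm handles a penalty $c$ when it is run on $Y+c$. In the other direction, take $c=0$. $\square$

EXAMPLES. Consider zero-mean noise with $\sup_x\mathbb E\eta(x)^2<\infty$, where the bound is unknown. Condition D holds with $\mathcal C_m$ defined by $\sup_x\mathbb E\eta(x)^2\le m$, by Chebyshev's inequality. Example (c) of §4 shows that the whole class cannot serve as $\mathcal C_m$.

Next consider zero-mean noise with $\eta(x)\le1$. By Theorem 2A and the corollary, there is a safe estimate. But no estimate has $\max_{x\le n}|\widehat\Delta_n(x)-\Delta(x)|\to0$ almost surely throughout this model. After a change of signs, it would minimize every bounded $Q$ under zero-mean noise with $\eta(x)\ge-1$, contrary to Theorem 2B. So the uniformity in C must be one-sided. $\square$

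We obtain safe estimates from two ingredients.

LEMMA 3. *A safe estimate on $\mathcal C$ exists if both of the following hold.*

(a) *For each $x$ and each rational $t$ there are statistics $S_n(x,t)$ such that, on every problem with $\Delta(x)\ne t$, almost surely, $S_n(x,t)$ has the sign of $\Delta(x)-t$ for all large $n$.*

(b) *There are certifiable functions $U(x)\le\Delta(x)$ such that, on every problem, $\Delta(x)-U(x)\to0$ as $x\to\infty$.*

PROOF. Let $t_1,t_2,\ldots$ enumerate the rationals. Fix $x$, and let $M_n(x)$ minimize
$$R_n(v)=\sum_{i\le n}2^{-i}\,1_{[(v-t_i)S_n(x,t_i)<0]}$$
over $v\in\{t_1,\ldots,t_n\}$. Given $\epsilon>0$, choose $i$ and $j$ with
$$\Delta(x)-\epsilon<t_i<\Delta(x)<t_j<\Delta(x)+\epsilon ,$$
and let $\ell>\max(i,j)$. For large $n$, every $v$ with $|v-\Delta(x)|\ge\epsilon$ has $R_n(v)>2^{-\ell}$.

On the other hand, let $v=\Delta(x)$ if $\Delta(x)$ is rational. Otherwise let $v$ be a rational that lies on the same side as $\Delta(x)$ of each of $t_1,\ldots,t_\ell$. Then $R_n(v)\le2^{-\ell}$ for large $n$. Hence $M_n(x)\to\Delta(x)$ almost surely.

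Take $U_n$ from Lemma 2, and put $\widehat\Delta_n=\max(M_n,U_n)$. As $U\le\Delta$, this converges to $\Delta$ at each point. Given $\epsilon>0$, choose $x_0$ such that $U(x)\ge\Delta(x)-\epsilon$ for $x>x_0$. For large $n$ we have $U_n(x)\ge\Delta(x)-\epsilon$ for all $x>x_0$, and $M_n(x)\ge\Delta(x)-\epsilon$ for all $x\le x_0$. So the estimate is safe. $\square$

PROOF OF THEOREM 3. Clearly B implies A. To see that C implies B, let $X_n^*$ minimize $\widehat\Delta_n+c$ over $x\le n$. For each fixed $x$, almost surely,
$$(\Delta+c)(X_n^*)\le(\widehat\Delta_n+c)(X_n^*)+o(1)\le(\Delta+c)(x)+o(1).$$

*A implies C.* We verify the conditions of Lemma 3 by running the given algorithm with artificial penalties.

For (a), put $S_n(1,t)=-t$. For $x\ge2$ and an integer $h\ge1$, use the penalty that equals $0$ at the point $1$, equals $-t$ at $x$, and equals $h$ elsewhere. Let $a_{n,h}$ and $b_{n,h}$ be the probabilities that $X_n^*=1$ and that $X_n^*=x$. If $t<\Delta(x)$, then $b_{n,h}\to0$ for every $h$, and $a_{n,h}\to1$ for all large $h$. If $t>\Delta(x)$, the roles of $a$ and $b$ are reversed. So for large $n$,
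$$\sum_{h\ge1}2^{-h}(a_{n,h}-b_{n,h})$$
is bounded away from zero and has the sign of $\Delta(x)-t$. This sum is the mean of a statistic with values in $\{-1,0,1\}$, obtained by drawing $h$ at random and running the algorithm for $n$ steps. Let $S_n(x,t)$ be the average of $n$ independent copies. Hoeffding's inequality and the Borel-Cantelli lemma give (a).

For (b), define a *context* to be a triple $\sigma=(w,h,N)$. Here $w$ is a word of rationals with first entry $0$ and length $|w|$, and $h$ and $N$ are positive integers. Enumerate the contexts as $\sigma_1,\sigma_2,\ldots$. For $x>|w|$ and rational $t$, let $c_{\sigma,x,t}$ be the penalty that begins with $w$, equals $-t$ at $x$, and equals $h$ at all remaining points. Put
$$V(\sigma,x,t)=\bigcup_{n\ge N}\big\{\theta:\ \mathbb P_\theta\{X_n^*\ne1\text{ under the penalty }c_{\sigma,x,t}\}>1/2\big\}.$$
For $x\le|w|$, put $V(\sigma,x,t)=\mathcal C$. All these sets are verifiable. Define
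$$U(x)=\inf\Big\{t\text{ rational}:\ \theta\in\bigcap_{i\le x}V(\sigma_i,x,t)\Big\}.$$

If $t>\Delta(x)$, then $x$ is strictly better than the point $1$ under $c_{\sigma,x,t}$. Therefore $\mathbb P_\theta\{X_n^*\ne1\}\to1$, whatever the context. Thus $U(x)\le\Delta(x)$, and $U(x)$ is certifiable.

Now fix $\theta$ and $\epsilon>0$. Apply Lemma 1 to the space of penalties with
$$A_1=\{0\},\qquad A_y=\{a\text{ rational}:\ \Delta(y)+a\ge\epsilon\},\quad y\ge2 .$$
Under each such penalty, the point $1$ beats all others by at least $\epsilon$, so that $\mathbb P_\theta\{X_n^*\ne1\}\to0$. We obtain a nonempty word $w$ and an integer $N$ such that this probability is at most $1/2$ for all $n\ge N$ and all such penalties that begin with $w$.

Choose $h$ with $\inf\Delta+h\ge\epsilon$, and let $i$ be the index of the context $(w,h,N)$. Suppose that $x>\max(i,|w|)$ and $t\le\Delta(x)-\epsilon$. Then $c_{\sigma_i,x,t}$ is one of the penalties just described, so $\theta\notin V(\sigma_i,x,t)$. Hence $U(x)\ge\Delta(x)-\epsilon$ for all large $x$, which proves (b). The index $i$ depends upon the unknown problem, but the definition of $U$ does not use it.

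*C implies D.* Fix $\epsilon$ and $y$. Let $\mathcal C_m$ consist of the problems for which, with probability at least $2/3$, we have for all $n\ge\max(m,y)$
$$|\widehat\Delta_n(y)-\Delta(y)|\le\epsilon/4,\qquad\max_{x\le n}\big(\Delta(x)-\widehat\Delta_n(x)\big)\le\epsilon/4 .$$
These classes increase to $\mathcal C$. Given $\theta=(Q,P)$, $m$ and $x$, let $\phi$ be the indicator of the event
$$\widehat\Delta_n(x)<\widehat\Delta_n(y)+Q(x)-Q(y)+\epsilon/2 .$$
Take $n\ge\max(m,x,y)$ so large that $\mathbb E_\theta\phi>1/3$. Every $\theta'$ in the set displayed in D has $\mathbb E_{\theta'}\phi\le1/3$. So that set does not imitate $\theta$.

*D implies C when densities exist.* Let $f_\ell$ be the density of $(Y(1),\ldots,Y(\ell))$. The pseudometric $\sum_\ell2^{-\ell}\|f_\ell-f'_\ell\|_1$ makes $\mathcal C$ separable. For a test $\phi$, the expectation $\mathbb E_\theta\phi$ is an increasing limit of continuous functions of $\theta$. These are obtained by setting $\phi$ to zero whenever it reads an entry with $\max(x,k)>\ell$. So the sets $\{\mathbb E_\theta\phi>a\}$ are open. As in the proof of Theorem 1B, it follows that the problems not imitated by a given set form a verifiable set.

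Let $\mathcal C_m^{j,y}$ be the subclasses given by D for $\epsilon=1/j$. Let $U_{j,y,m}(x)$ be the infimum of the rationals $t$ for which $\theta$ is not imitated by
$$\{(Q',P')\in\mathcal C_m^{j,y}:\ Q'(x)-Q'(y)\ge t+1/j\}.$$
By D, this is at most $Q(x)-Q(y)$, and by the previous paragraph it is certifiable. On $\mathcal C_m^{j,y}$ it is at least $Q(x)-Q(y)-1/j$, since a set imitates its own members. Therefore $U_{y,m}=\max_{j\le m}U_{j,y,m}$ is certifiable, and on every problem
$$0\le Q(x)-Q(y)-U_{y,m}(x)\to0\quad\text{as }m\to\infty,\text{ uniformly in }x .$$
Condition (b) holds with $U(x)=U_{1,x}(x)$.

For (a), fix $x$ and put $l_m=U_{1,m}(x)$ and $u_m=-U_{x,m}(1)$. Then $l_m\le\Delta(x)\le u_m$, and both bounds tend to $\Delta(x)$. Lemma 2 gives statistics $l_{m,n}\to l_m$ and $u_{m,n}\to u_m$ almost surely. With $\psi(z)=\min(1,z_+)$, put
$$S_n(x,t)=\sum_{m\le n}2^{-m}\big(\psi(l_{m,n}-t)-\psi(t-u_{m,n})\big).$$
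This converges almost surely to a number with the sign of $\Delta(x)-t$. Lemma 3 completes the proof. $\square$

## §7. Minimizing an expected loss

Theorem 3 turns questions about all algorithms into questions about estimation. As an illustration, let $g(x,z)\ge0$ be a known Borel function on $\mathbb N\times\mathbb R$, and let
$$Q(x)=\mathbb Eg(x,Z).$$
We observe i.i.d. copies of $Z$, so that $Y(x,k)=Z_k$. Let $\mathcal C_g$ be the class obtained from all laws of $Z$ for which every $Q(x)$ is finite. Put
$$\Gamma_m(z)=m\sum_{y\le m}g(y,z).$$
An integrable envelope is a familiar hypothesis in proofs of consistency. Under penalties, a weak form of it is necessary for any method.

THEOREM 4. *Some algorithm converges under all penalties on $\mathcal C_g$ if and only if there is an $m$ such that*
$$\sup_z\big(g(x,z)-\Gamma_m(z)\big)<\infty\quad\text{for every }x .$$

PROOF. If the condition holds, then
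$$U(x)=\mathbb E\{g(x,Z)-\Gamma_m(Z)\}=\inf_{K\in\mathbb N}\mathbb E\max\big(g(x,Z)-\Gamma_m(Z),-K\big)$$
is a countable infimum of means of bounded statistics. Hence it is certifiable. Adding the sample mean of $\Gamma_m(Z)-g(1,Z)$ to the statistics $U_n(x)$ of Lemma 2 gives a safe estimate.

Conversely, suppose that the condition fails and that a safe estimate exists. Add to it the sample mean of $g(1,Z)$. This gives an estimate $\widehat Q_n$ that has both properties of a safe estimate with $Q$ in place of $\Delta$.

We define finitely supported laws $\nu_j$ for $Z$, starting from the point mass $\nu_0=\delta_0$. Given $\nu_{j-1}$, choose $x_j$ such that $g(x_j,\cdot)-\Gamma_{2^j}$ is unbounded from above. Put $a_j=\int g(x_j,\cdot)\,d\nu_{j-1}$. Choose $n_j\ge\max(j,x_j)$ such that, under $\nu_{j-1}$,
$$\mathbb P\{\widehat Q_{n_j}(x_j)<a_j+1\}\ge3/4 .$$
Let $k_j$ bound the number of entries read by this statistic. Choose $z_j$ such that $g(x_j,z_j)\ge\Gamma_{2^j}(z_j)$ and
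$$p_j\stackrel{\rm def}{=}\frac4{g(x_j,z_j)}\le\frac{2^{-j-2}}{\max_{i\le j}(k_i+a_i+4)} .$$
Put $\nu_j=(1-p_j)\nu_{j-1}+p_j\delta_{z_j}$.

These laws converge in total variation to a law $\nu\le\delta_0+\sum_jp_j\delta_{z_j}$. For $2^j\ge y$ we have $p_jg(y,z_j)\le4\cdot2^{-j}$, so $\nu$ defines a problem in $\mathcal C_g$. The tail sum $\pi_j=\sum_{i\ge j}p_i$ is at most $1/(4(k_j+a_j+4))$. Under $\nu$, therefore,
$$Q(x_j)\ge(1-\pi_j)(a_j+4)\ge a_j+3,$$
$$\mathbb P\{\widehat Q_{n_j}(x_j)<a_j+1\}\ge3/4-k_j\pi_j\ge1/2 .$$
Since this holds for every $j$, the estimate is not safe. $\square$

## §8. Random search in $\mathbb R^d$

The positive results of §4 and §5 carry over to ordinary random search. Draw i.i.d. probe points from a probability measure $\mu$ on $\mathbb R^d$, and use their indices as the search domain. The infimum of $Q$ over these points is almost surely its essential infimum under $\mu$. When that is finite, Theorems 1B and 2A apply conditionally on the points.

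The obstruction carries over too, even for smooth functions. Below, the algorithm may probe any point of $[0,1]^d$. Each probe at $x$ returns $Q(x)$ plus an independent noise whose law is a Borel function of $x$.

THEOREM 5. *Suppose that an algorithm converges weakly for every infinitely differentiable function on $[0,1]^d$, under every uniformly bounded zero-mean noise. Let $Q$ be any nonconstant infinitely differentiable function. Then there is a zero-mean noise, with at most two values at each point and $\sup_x\mathbb E|\eta(x)|<\infty$, under which the algorithm does not converge weakly for $Q$.*

PROOF. For some $\gamma>0$, the set $\{Q>q+\gamma\}$ contains disjoint closed balls $B_1,B_2,\ldots$. Fix $L>\max Q-q$. Let $b_i\ge0$ be infinitely differentiable, with support in $B_i$ and maximum $L$. Given positive integers $m_1,m_2,\ldots$, let the noise at $x\in B_i$ be $b_i(x)(m_i\xi-1)$, where $\xi$ is Bernoulli with parameter $1/m_i$. Let the noise be zero elsewhere. Then $\mathbb E\eta(x)=0$ and $\mathbb E|\eta(x)|\le2L$.

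Suppose that the algorithm converges for all these noises. Then $p_n=\mathbb P\{X_n^*\in\bigcup_iB_i\}$ tends to zero for every sequence $(m_i)$. It is lower semicontinuous in that sequence, because $n$ probes meet only finitely many balls. Lemma 1 gives $m_1,\ldots,m_{i-1}$ and $N$ such that $p_n\le1/2$ for all $n\ge N$ and all continuations.

Put $m_j=1$ for $j>i$. Except on an event of probability at most $n/m_i$, the first $n$ observations agree with those of a second problem. Its function is $Q-b_i$, and its noise is confined to $B_1,\ldots,B_{i-1}$. Letting $m_i\to\infty$ shows that $\mathbb P\{X_n^*\in B_i\}\le1/2$ in the second problem, for all $n\ge N$.

But that problem has a smooth function and uniformly bounded noise. Its minimum is below $q$, while its values outside $B_i$ are at least $q$. Convergence therefore forces $\mathbb P\{X_n^*\in B_i\}\to1$, a contradiction. $\square$

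Two questions remain open. For families without densities, Theorem 1 places the best limiting error between $\rho$ and $\bar\rho$, but does not always determine it. And when $Q$ is restricted and no penalties are present, a safe estimate is still sufficient for universal convergence, but we give no necessary and sufficient condition.

## §9. References

R. R. Bahadur and L. J. Savage, "The nonexistence of certain statistical procedures in nonparametric problems," *Annals of Mathematical Statistics*, vol. 27, pp. 1115–1122, 1956.

M. Blanchard, S. Hanneke, and P. Jaillet, "Contextual bandits and optimistically universal learning," arXiv:2301.00241, 2023.

L. Blum and M. Blum, "Toward a mathematical theory of inductive inference," *Information and Control*, vol. 28, pp. 125–155, 1975.

S. Bubeck, N. Cesa-Bianchi, and G. Lugosi, "Bandits with heavy tail," *IEEE Transactions on Information Theory*, vol. 59, pp. 7711–7717, 2013.

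S. Bubeck, R. Munos, and G. Stoltz, "Pure exploration in finitely-armed and continuous-armed bandits," *Theoretical Computer Science*, vol. 412, pp. 1832–1852, 2011.

A. Carpentier and M. Valko, "Simple regret for infinitely many armed bandits," in: *Proceedings of the 32nd International Conference on Machine Learning*, 2015.

A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," *Annals of Statistics*, vol. 22, pp. 106–117, 1994.

L. Devroye and A. Krzyżak, "Random search under additive noise," in: *Modeling Uncertainty*, (edited by M. Dror, P. L'Ecuyer and F. Szidarovszky), Kluwer Academic Publishers, Boston, 2002.

D. L. Donoho, "One-sided inference about functionals of a density," *Annals of Statistics*, vol. 16, pp. 1390–1420, 1988.

P. Glynn and S. Juneja, "Selecting the best system and multi-armed bandits," arXiv:1507.04564, version of 2018.

S. Hanneke and K. Wang, "A complete characterization of learnability for stochastic noisy bandits," arXiv preprint, 2024.

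W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, pp. 13–30, 1963.

C. Kraft, "Some conditions for consistency and uniform consistency of statistical procedures," *University of California Publications in Statistics*, vol. 2, pp. 125–142, 1955.

L. Le Cam and L. Schwartz, "A necessary and sufficient condition for the existence of consistent estimates," *Annals of Mathematical Statistics*, vol. 31, pp. 140–150, 1960.

S. Shalev-Shwartz, O. Shamir, N. Srebro, and K. Sridharan, "Learnability, stability and uniform convergence," *Journal of Machine Learning Research*, vol. 11, pp. 2635–2670, 2010.

D. Tsir Cohen, S. Hanneke, and A. Kontorovich, "Realizable Bayes-consistency for general metric losses," arXiv:2605.03823, 2026.

B. P. G. Van Parys, P. Mohajerin Esfahani, and D. Kuhn, "From data to decisions: distributionally robust optimization is optimal," *Management Science*, vol. 67, pp. 3387–3402, 2021.

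V. N. Vapnik and A. Ya. Chervonenkis, "The necessary and sufficient conditions for consistency in the empirical risk minimization method," *Pattern Recognition and Image Analysis*, vol. 1, pp. 283–305, 1991.

S. J. Yakowitz and L. Fisher, "On sequential search for the maximum of an unknown function," *Journal of Mathematical Analysis and Applications*, vol. 41, pp. 234–259, 1973.

Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: almost sure convergence and convergence rates," arXiv:2610.33302, 2026.
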